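# The interpolation threshold of signSGD in high dimensions: gradient signs fit 2/π examples per parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

signSGD is known to fail on specially constructed least-squares problems, and it is well understood when every step uses a fresh Gaussian example. Whether it can fit a typical training set by repeated passes has remained open. We settle this for batch size one, with $n$ noisy Gaussian examples in dimension $d$, and find a sharp threshold at $n/d=2/\pi$. Below it, constant-step signSGD reaches any fixed training loss in a number of epochs independent of $d$. Above it, no algorithm that reads only the signs of per-example gradients can do so in $o(d/\log^6 d)$ epochs, although exact solutions exist up to $n=d$. We also determine the smallest loss such algorithms can reach on random labels. Both sides of the threshold follow from a Hanson–Wright inequality for vectors computed adaptively from the data.

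## 1 Introduction

Many modern models are trained until they fit their training data. For linear least squares, ordinary stochastic gradient descent (SGD) achieves this with essentially as few parameters as possible. On Gaussian data with any fixed ratio $n/d<1$, its training loss decreases by a constant factor per epoch (Strohmer & Vershynin, 2009).

signSGD keeps one bit of each gradient coordinate, which makes it attractive for distributed training and useful as a model of adaptive optimizers. Its convergence guarantees require large batches (Bernstein et al., 2018; Tao et al., 2026), symmetric unimodal gradient noise (Bernstein et al., 2019), or signs that are correct more often than not at every point (Safaryan & Richtárik, 2021). Some condition is needed. Instability of the same update was observed in adaptive filtering by Dasgupta & Johnson (1986). Karimireddy et al. (2019) proved that it fails on least-squares problems whose examples all have the same sign pattern, up to a global sign.

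On random data, Xiao et al. (2025) obtain the limiting risk at learning rates of order $1/d$, the scaling we use, and Kim et al. (2026) derive scaling laws. Both analyses draw a new example at every step. To our knowledge, no earlier result determines whether signSGD fits a random training set that it revisits. We answer this question in the proportional limit:

- We prove that signSGD fits the data in a bounded number of epochs when $n/d<2/\pi$. When $n/d>2/\pi$, its loss stays bounded away from zero for nearly $d$ epochs. The lower bound holds for every algorithm based on per-example gradient signs (Section 3).
- We show that, on random labels, the best such algorithm has the training loss of least squares with $2d/\pi$ parameters. Recovering the remaining parameters takes $d$ epochs, up to logarithmic factors (Section 4).
- We prove a concentration inequality for quadratic forms that remains valid after each row of a random matrix has disclosed almost $d$ adaptively chosen bits (Theorem 3).

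The main obstacle is that the iterates depend on all of the data through a discontinuous recursion. We handle this dependence by counting the bits that each example reveals. The product structure of communication protocols, and bounds on conditional means in terms of bits, are standard in distributed estimation (Braverman et al., 2016; Han et al., 2018). We combine them with matrix martingale transforms. Our convergence argument also uses the $\ell^1$ Lyapunov function of sliding-mode control (Utkin, 1992).

Two results about linear problems are related. Akemann et al. (2021) find the spectrum of a product of two correlated Gaussian matrices, which reaches the origin when the aspect ratio equals the squared correlation. Dereziński et al. (2026) prove worst-case lower bounds for linear solvers that cannot multiply by the transpose. Neither treats signSGD.

## 2 Problem Setup

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let $y\in\mathbb R^n$. The residual and the training loss are
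$$r(\theta)=X\theta-y,\qquad \mathcal L(\theta)=\|r(\theta)\|^2/n .$$
Write $\sigma$ for the entrywise sign, with $\sigma(0)=0$. Let $S=\sigma(X)$ have rows $s_i$. The sign of the gradient on example $i$ is
$$\sigma\big(\nabla_\theta\, r_i(\theta)^2\big)=\sigma(r_i(\theta))\,s_i. \tag{1}$$
Starting from $\theta_0=0$, signSGD draws independent uniform indices $i_k$ and sets
$$\theta_{k+1}=\theta_k-\frac{\eta}{d}\,\sigma(r_{i_k}(\theta_k))\,s_{i_k}. \tag{2}$$

**Assumption 1.** As $d\to\infty$, $n/d\to\gamma\in(0,\infty)$. The entries of $X$ are independent standard Gaussians.

**Assumption 2.** The labels are $y=X\theta_*+\xi$. Here $\theta_*\sim N(0,\alpha^2I/d)$ and $\xi\sim N(0,v^2I)$ are independent of each other and of $X$, with fixed $\alpha\ge0$ and $v>0$.

Both assumptions are in force throughout. The case $\alpha=0$ is the memorization of random labels. "With high probability" (w.h.p.) means with probability tending to one.

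**Definition 1.** A *$T$-epoch sign algorithm* is a randomized procedure that adaptively submits pairs $(i,\theta)$ and receives the vector (1). It uses each index at most $T$ times and outputs a list of at most $d^3$ vectors.

There is no limit on memory or computation. The definition allows any learning-rate schedule, weight decay, majority votes across examples, and momentum or preconditioning applied after the sign. In $nT$ steps, (2) uses each index at most $2T+O(\log n)$ times w.h.p., and all of its iterates can be taken as outputs.

## 3 The interpolation threshold

We first state the positive result.

**Theorem 1 (Main Theorem, part 1).** *Let $\gamma<2/\pi$ and $\varepsilon>0$. There are $t_0,\eta_0>0$, independent of $d$, such that for every fixed $\eta\in(0,\eta_0]$ the iterates (2) satisfy, w.h.p.,*
$$\min_{k\le t_0n/\eta}\mathcal L(\theta_k)\le\varepsilon .$$

Beyond this ratio, every sign algorithm stalls.

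**Theorem 2 (Main Theorem, part 2).** *Let $\gamma>2/\pi$, $T=o(d/\log^6d)$ and $\varepsilon>0$. Fix $a$ with $(1-1/\gamma)_+<a<1-2/(\pi\gamma)$, and put*
$$c_a=a\Big(1-\frac{2}{\pi\gamma(1-a)}\Big)>0 .$$
*For every $T$-epoch sign algorithm, w.h.p. all outputs $\theta$ satisfy*
$$\mathcal L(\theta)\ge(1-\varepsilon)\big(av^2+c_a\|\theta-\theta_*\|^2\big).$$
*In particular, $\mathcal L(\theta)\ge v^2\big(1-\frac{2}{\pi\gamma}\big)-o(1)$.*

Thus for $2/\pi<\gamma<1$, signSGD fails over this horizon on a typical system that is consistent and well conditioned.

Both proofs start from the decomposition of Bussgang (1952),
$$X=\tau S+\kappa Z,\qquad \tau=\sqrt{2/\pi},\qquad \kappa=\sqrt{1-\tau^2},\qquad Z_{ij}=S_{ij}\frac{|X_{ij}|-\tau}{\kappa}. \tag{3}$$
Given $S$, the entries of $Z$ are independent, centered and subgaussian, with variance one. Once $S$ is known, a call to (1) discloses at most two bits about one row of $Z$.

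**Definition 2.** A *$B$-bit protocol* on the rows $z_1,\dots,z_n$ produces a finite sequence of bits. The previous bits determine which row speaks next, and which measurable function of that row it announces. Each row speaks at most $B$ times. An *output* is a function of the whole sequence.

**Theorem 3.** *Let $Z\in\mathbb R^{n\times d}$ have independent centered entries with variance one and subgaussian norm at most $K$, where $K^{-1}\le n/d\le K$. Let $\theta$ be an output of a $B$-bit protocol, with $B\ge\log n$. Fix a symmetric matrix $A$ and a vector $b$. With probability at least $1-Cn^{-10}$,*
$$\big|(Z\theta)^{\mathsf T}A(Z\theta)-\operatorname{tr}(A)\|\theta\|^2\big|\le C\sqrt{nB}\,\log^3 n\;\|A\|\,\|\theta\|^2,$$
$$|b^{\mathsf T}Z\theta|\le C\sqrt B\,\log^{3/2}n\;\|b\|\,\|\theta\|,$$
*where $C$ depends only on $K$.*

For fixed $\theta$, the first bound follows from the Hanson–Wright inequality (Rudelson & Vershynin, 2013). For $\theta$ depending arbitrarily on $Z$, the error can have order $n\|A\|\|\theta\|^2$.

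Theorem 3 explains the location of the threshold. Suppose a residual is removed by solving a linear system with $\tau S$ in place of $X$. The neglected part $\kappa Z$ creates a new residual, whose quadratic forms are those of independent noise. In a suitable norm, the new residual is $q$ times the old one, where
$$q^2=\frac{\kappa^2}{\tau^2}\cdot\frac{\gamma}{1-\gamma}. \tag{4}$$
This factor is less than one exactly when $\gamma<\tau^2=2/\pi$.

## 4 Comparing sign algorithms to least squares

### 4.1 Effective number of parameters

The least-squares solution has training loss $v^2(1-1/\gamma)_++o(1)$. The bound in Theorem 2 is the same expression with $d$ replaced by $2d/\pi$. The next result shows that this value is exact, and that the number of epochs is sharp up to logarithms.

**Theorem 4.** *Fix $\varepsilon>0$.*

1. *If $\alpha=0$ and $\gamma>2/\pi$, an $O(\log d)$-epoch sign algorithm achieves $\mathcal L\le v^2(1-\frac{2}{\pi\gamma})+\varepsilon$ w.h.p.*
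2. *For all $\alpha$ and $\gamma$, an $O(d\log d)$-epoch sign algorithm achieves $\mathcal L\le v^2(1-1/\gamma)_++\varepsilon$ w.h.p.*

On random labels, the best attainable loss therefore has a plateau. Its limit is the same for every budget with $\log d\ll T\ll d/\log^6d$.

### 4.2 Training loss and population risk

The population risk is $\mathcal P(\theta)=v^2+\|\theta-\theta_*\|^2$. For $n\le d$, the training loss of an arbitrary vector gives no upper bound on its risk. For the outputs of sign algorithms it does.

**Corollary 1.** *Let $2/\pi<\gamma<\pi/2$ and $T=o(d/\log^6d)$. W.h.p., all outputs of a $T$-epoch sign algorithm satisfy*
$$\mathcal P(\theta)\le(1+o(1))\Big(1-\sqrt{2/(\pi\gamma)}\Big)^{-2}\mathcal L(\theta).$$

This is Theorem 2 with $a=1-\sqrt{2/(\pi\gamma)}$. That value is admissible in the stated range and gives $c_a=a^2\le a$.

## 5 Discussion

On Gaussian least squares, the failure of signSGD does not require a special arrangement of the data. To fit its training set in fewer than roughly $d$ epochs, it needs a factor $\pi/2$ more parameters than SGD. No processing of the gradient signs can lower this factor.

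The lower bound uses the fact that an example returns the same pattern $\pm s_i$ at every visit. It does not cover signs of minibatch sums, momentum applied before the sign, randomized rounding of coordinates, or error feedback. Each of these can disclose new information about the magnitudes $|X_{ij}|$ at every step.

Theorem 1 is proved by compactness, so it gives no explicit dependence of $t_0$ and $\eta_0$ on $\varepsilon$. We also leave open correlated features, and the behavior of (2) above the threshold after $d$ epochs.

## Overview of supplementary material

Appendix A.1 proves Theorem 2. Appendix A.2 collects estimates on the signSGD trajectory, and Appendix A.3 uses them to prove Theorem 1. These sections rely on Theorem 3, whose proof is independent of them and is given in Appendix A.4. Appendix B proves Theorem 4.

Constants $c,C>0$ do not depend on $d$ and may change between lines. We use standard facts on subgaussian vectors, nets and Gaussian concentration (Vershynin, 2018). In particular, each of $X,S,Z$ has operator norm at most $C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$.

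## A Proof of Main Theorem

Let $\mathcal G$ be generated by $S$, $\theta_*$, $\xi$ and the internal randomness of the algorithm. Conditionally on $\mathcal G$, the matrix $Z$ in (3) satisfies the hypotheses of Theorem 3, and $z_i$ determines $x_i$ and $y_i$. The answer (1) is then a function of $z_i$ with three possible values. Hence a $T$-epoch sign algorithm is a $2T$-bit protocol.

We always apply Theorem 3 conditionally on $\mathcal G$. The protocol, $A$ and $b$ may therefore depend on $\mathcal G$.

### A.1 An identity for the training loss

For $(1-1/\gamma)_+<a<1$, define
$$\lambda=\tau^2a\Big(\frac1{\gamma(1-a)}-1\Big)>0,\qquad A=\Big(I+\frac{\tau^2}{\lambda n}SS^{\mathsf T}\Big)^{-1},\qquad R=\frac{\tau}{\lambda n}S^{\mathsf T}A .$$
Then $\kappa^2a-\lambda=c_a$, with $c_a$ given by the formula in Theorem 2.

By the Marchenko–Pastur law (Bai & Silverstein, 2010), $n^{-1}\operatorname{tr}A$ converges in probability to the unique solution $x\in(0,1)$ of
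$$1-x=\frac1\gamma\cdot\frac{\tau^2x}{\lambda+\tau^2x}.$$
Our choice of $\lambda$ makes this solution $x=a$.

**Lemma 1.** *Let $T=o(d/\log^6d)$. For an output $\theta$ of a $T$-epoch sign algorithm, put $\Delta=\theta-\theta_*$ and $u=\xi-\kappa Z\Delta$. W.h.p., uniformly over the outputs,*
$$\mathcal L(\theta)=av^2+c_a\|\Delta\|^2+Q(\Delta-Ru)+o(1)(1+\|\Delta\|^2),$$
*where $Q(w)=\tau^2\|Sw\|^2/n+\lambda\|w\|^2$.*

*Proof.* We have $r(\theta)=\tau S\Delta-u$. Completing the square gives the deterministic identity
$$\|\tau S\Delta-u\|^2+\lambda n\|\Delta\|^2=u^{\mathsf T}Au+nQ(\Delta-Ru).$$
Since $\xi$ is independent of $A$ and $\|A\|\le1$, we have $\xi^{\mathsf T}A\xi/n\to av^2$.

Apply Theorem 3 to $\Delta$, with $B=\max(2T,\log n)$ and $b=A\xi$, and take a union bound over the outputs. As $\sqrt{nB}\log^3n=o(n)$,
$$u^{\mathsf T}Au/n=av^2+\kappa^2a\|\Delta\|^2+o(1)(1+\|\Delta\|^2).$$
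Subtracting $\lambda\|\Delta\|^2$ proves the lemma. ∎

*Proof of Theorem 2.* In Lemma 1, $Q\ge0$, and both $av^2$ and $c_a$ are positive constants, so they absorb the error term. The last assertion follows by letting $a\uparrow1-\tau^2/\gamma$. ∎

### A.2 Estimates along the trajectory

In Appendices A.2 and A.3 we assume $\gamma<\tau^2$, so that $q<1$ in (4). Put
$$G=SS^{\mathsf T}/d,\qquad N=\frac{\kappa}{\tau d}ZS^{\mathsf T}G^{-1},\qquad M=XS^{\mathsf T}/d=\tau(I+N)G.$$
The Bai–Yin and Marchenko–Pastur theorems give an event $\mathcal E$ that depends only on $S$ and holds w.h.p. On it, the spectrum of $G$ lies in $[c,C]$ and $n^{-1}\operatorname{tr}G^{-1}=(1-\gamma)^{-1}+o(1)$. In particular, $\|N\|\le C$ w.h.p.

On $\mathbb R^n$ we use the normalized quantities
$$\langle u,w\rangle=\frac{u^{\mathsf T}w}{n},\qquad |u|_2^2=\langle u,u\rangle,\qquad |u|_1=\frac1n\sum_i|u_i|,\qquad \langle u,w\rangle_*=\langle u,G^{-1}w\rangle .$$
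The norm $|\cdot|_*$ of the last inner product is equivalent to $|\cdot|_2$ on $\mathcal E$.

The iterates have the form $\theta_k=S^{\mathsf T}f_k/d$, where $f_0=0$ and
$$f_{k+1}=f_k-\eta\,\sigma(r_{i_k}(\theta_k))e_{i_k},\qquad r(\theta_k)=Mf_k-y.$$
In rescaled time, define
$$f(t)=f_{\lfloor tn/\eta\rfloor},\qquad r(t)=Mf(t)-y,\qquad F(t)=-\int_0^t\sigma(r(t'))\,dt'.$$

**Lemma 2.** *For fixed $\eta$ and $t_0$, w.h.p. $\sup_{t\le t_0}|f(t)-F(t)|_2\le3\sqrt{\eta t_0}$.*

*Proof.* Given the data, $D_k=f_k-F(\eta k/n)$ is a martingale. Its increments $\zeta_k=D_{k+1}-D_k$ satisfy $|\zeta_k|_2\le2\eta/\sqrt n$. For $k\le t_0n/\eta$,
$$|D_k|_2^2\le4\eta t_0+2\sum_{l<k}\langle D_l,\zeta_l\rangle .$$
The sum is a martingale, so $\mathbb E|D_k|_2^2\le4\eta t_0$. Its $l$th term has conditional variance at most $\eta^2|D_l|_2^2/n^2$, so its total variance is $O(1/n)$. By Doob's inequality, its supremum tends to zero in probability. Between grid times, $F$ moves by at most $\eta/n$. ∎

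Call a sequence of random vectors $u\in\mathbb R^n$ *accessible* if $|u|_2=O(1)$ w.h.p. and $|u-u'|_2\to0$ in probability, for some output $u'$ of an $O(\log n)$-bit protocol.

**Lemma 3.** *The accessible vectors form a linear space that is preserved by $G$ and $N$. It contains $y$, and it contains $f(t)$ for fixed $t$ and $\eta$. If $u$ is accessible and $b$ is $\mathcal G$-measurable with $|b|_2=O(1)$, then in probability*
$$|Nu|_*-q|u|_*\to0,\qquad\langle b,Nu\rangle\to0. \tag{5}$$
*These statements also hold conditionally on any sequence of matrices $S$ in $\mathcal E$.*

*Proof.* Concatenating protocols gives linearity, and multiplication by $G$ needs no communication. Row $i$ can announce $y_i$ to accuracy $1/n$ with $O(\log n)$ bits, so $y$ is accessible. Up to a fixed time $t$, signSGD uses each index $O(\log n)$ times w.h.p. With Lemma 2, this shows that $f(t)$ is accessible.

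For an output $u'$, put $\theta=S^{\mathsf T}G^{-1}u'/d$. Then
$$Nu'=\frac\kappa\tau Z\theta,\qquad\|\theta\|^2=\frac nd|u'|_*^2 .$$
Row $i$ can compute and announce the $i$th coordinate of $Nu'$. Since $\|N\|\le C$, it follows that $Nu$ is accessible.

Theorem 3 with the matrix $G^{-1}$ gives
$$|Nu'|_*^2=\frac{\kappa^2}{\tau^2}\Big(\frac1{1-\gamma}+o(1)\Big)\|\theta\|^2=(q^2+o(1))|u'|_*^2 .$$
Its linear bound gives $\langle b,Nu'\rangle\to0$. Both conclusions pass from $u'$ to $u$. The only property of $S$ used was membership in $\mathcal E$. ∎

The next estimate holds for all vectors. It is useful when they are nearly sparse.

**Lemma 4.** *For each $j\ge1$ and $\delta>0$ there is a constant $K$ such that, w.h.p., for all $u,w\in\mathbb R^n$,*
$$|\langle u,N^jw\rangle_*|\le\delta\,(|u|_2+K|u|_1)(|w|_2+K|w|_1).$$

*Proof.* Condition on $S\in\mathcal E$, and first fix $u,w$ with $|u|_2=|w|_2=1$. On the set $\{\|Z\|\le C\sqrt n\}$, the function $\phi(Z)=\langle u,N^jw\rangle_*$ is $C_j/\sqrt n$-Lipschitz in Frobenius norm. Extend it to all matrices with the same constant.

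By (5), applied to $N^{j-1}w$ and $b=G^{-1}u$, the median of $\phi$ tends to zero. This holds along every sequence of $(S,u,w)$, hence uniformly. By (3), $Z$ is conditionally distributed as a $1/\kappa$-Lipschitz image of a standard Gaussian matrix. Gaussian concentration therefore gives, for large $n$,
$$\mathbb P(|\phi|>\delta/2\mid S)\le2e^{-c_j\delta^2n}.$$

Let $k=\lceil\beta n\rceil$. For every support of size $k$, take a $1/4$-net of its unit sphere. There are at most $\big(\binom nk9^k\big)^2$ pairs of net points. For a small constant $\beta>0$, a union bound gives w.h.p.
$$|\langle u,N^jw\rangle_*|\le\delta|u|_2|w|_2\qquad\text{for all $k$-sparse }u,w.$$

For general $u$, sort the coordinates by decreasing magnitude and cut them into blocks $u^{(1)},u^{(2)},\dots$ of size $k$. Each entry of a block is at most the mean magnitude in the preceding block. Hence
$$\sum_l|u^{(l)}|_2\le|u|_2+\beta^{-1/2}|u|_1 .$$
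Decompose $w$ in the same way and take $K=\beta^{-1/2}$. ∎

Finally, for each $j\ge0$, w.h.p.
$$\frac1n\sum_i(G^{-1}N^jy)_i^4\le C_j. \tag{6}$$
Indeed, given $X$, this vector is centered Gaussian, and its covariance has bounded operator norm w.h.p. Its $\ell^4$ norm thus has mean $O(n^{1/4})$ and, by Gaussian concentration, fluctuations $O(1)$.

### A.3 Convergence of signSGD below the threshold

*Proof of Theorem 1.* Suppose the theorem fails for some $\varepsilon>0$. Then for each integer $m$ there is $\eta_m\le m^{-3}$ for which the probability of
$$|r(t)|_2^2>\varepsilon\quad\text{for all }t\le m \tag{7}$$
does not tend to zero. We construct a limiting trajectory and derive a contradiction.

**Step 1: passage to the limit.** List the following countably many assertions.

- The first relation in (5), for each rational linear combination of the vectors $N^jy$ and $N^jGf(t)$, with $j\ge0$ and rational $t\ge0$.
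- Lemma 4, for each $j$ and each rational $\delta>0$.
- The bound (6), for each $j$.

For fixed $m$ and step size $\eta_m$, the first $m$ assertions hold w.h.p., with error at most $1/m$ in (5). So do the bounds $\|G\|,\|G^{-1}\|,\|N\|,|y|_2\le C$. Lemma 2 adds $\sup_{t\le m}|f(t)-F(t)|_2\le3/m$. We may therefore choose a sample size $n_m$ and an outcome on which all of these hold together with (7).

Let $\mathcal H$ be the Hilbert ultraproduct of the spaces $(\mathbb R^{n_m},\langle\cdot,\cdot\rangle)$ along a free ultrafilter. Its elements are bounded sequences modulo those whose norms have limit zero. Inner products are limits along the ultrafilter. The operators $G,G^{-1},N,M$, the vector $y$ and the continuous seminorm $|\cdot|_1$ all pass to $\mathcal H$. So does the inequality of Lemma 4.

Let $\mathcal B\subset\mathcal H$ consist of the classes of sequences with all coordinates in $[-1,1]$. This set is convex. It is also closed, since the distance to $\mathcal B$ is the limit of the distances to the cubes.

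The vectors $f(t)$ and $F(t)$ define the same element of $\mathcal H$, which we again call $f(t)$. Its difference quotients lie in $\mathcal B$. Thus $f$ is Lipschitz and differentiable almost everywhere, and
$$g(t):=-\dot f(t)\in\mathcal B,\qquad f(t)\in t\mathcal B,\qquad r=Mf-y,\qquad\dot r=-Mg .$$
By (7), $|r(t)|_2^2\ge\varepsilon$ for every $t\ge0$.

Let $\mathcal K$ be the closed span of all $N^jy$ and $N^jGf(t)$. It is invariant under $N$, it contains $Gg$ and $\dot r$, and
$$|Nu|_*=q|u|_*\qquad(u\in\mathcal K). \tag{8}$$
Consequently, whenever $Gw\in\mathcal K$,
$$\langle w,Mw\rangle=\tau\langle Gw,(I+N)Gw\rangle_*\ge\tau(1-q)|Gw|_*^2\ge c|w|_2^2. \tag{9}$$

**Step 2: the $\ell^1$ loss decreases.** Put $V(t)=|r(t)|_1$. Fix $t>0$ at which both $f$ and $V$ are differentiable. In finite dimensions,
$$\langle\sigma(r(t')),r(t)\rangle\ge|r(t)|_1-2|r(t')-r(t)|_2 .$$
Average over $t'\in[t,t+h]$, pass to $\mathcal H$, and let $h\downarrow0$. This gives $\langle g,r\rangle\ge V$. The reverse inequality holds because $g\in\mathcal B$, so
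$$V=\langle g,r\rangle\le|g|_2|r|_2. \tag{10}$$

Define $E(u)=|u|_1-\langle g(t),u\rangle\ge0$. The function $h\mapsto E(r(t+h))$ is nonnegative, vanishes at zero and is differentiable there. It is therefore $o(h)$. Together with (9), this yields
$$\dot V=\langle g,\dot r\rangle\le-c|g|_2^2. \tag{11}$$

For real numbers $u,w,g$ with $|g|\le1$, we have
$$|u-w|\le|g||u-w|+(|u|-gu)+(|w|-gw).$$
Averaging over coordinates and passing to $\mathcal H$ gives $|u-w|_1\le|g|_2|u-w|_2+E(u)+E(w)$. Take $u=r(t+h)$ and $w=r(t)$, divide by $h$, and let $h\downarrow0$. We obtain
$$|\dot r|_1\le|g|_2|\dot r|_2. \tag{12}$$

**Step 3: comparison of the two losses.** By (8), the series
$$f_*=\tau^{-1}G^{-1}\sum_{j\ge0}(-N)^jy$$
converges. It satisfies $Gf_*\in\mathcal K$ and $Mf_*=y$. Truncating coordinates and using (6), each term lies in the closure of the linear space $\bigcup_{L>0}L\mathcal B$. Hence $\operatorname{dist}(f_*,L\mathcal B)\to0$ as $L\to\infty$.

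Since $r=M(f-f_*)$, inequality (9) gives
$$c|r|_2^2\le\langle f-f_*,r\rangle\le(t+L)V+\operatorname{dist}(f_*,L\mathcal B)\,|r|_2 .$$
As $|r|_2\ge\sqrt\varepsilon$, the last term can be absorbed by fixing $L\ge1$ large enough. Thus, for all $t$,
$$\varepsilon\le|r(t)|_2^2\le C(t+L)V(t). \tag{13}$$

**Step 4: decay of the squared loss.** Put $\rho=|r|_*$. Inverting $I+N$ on $\mathcal K$ gives $-\tau Gg=\sum_{j\ge0}(-N)^j\dot r$. Pair this with $r$ in $\langle\cdot,\cdot\rangle_*$ and use (10):
$$\rho\dot\rho=-\tau V-\sum_{j\ge1}\langle r,(-N)^j\dot r\rangle_* .$$

Fix $\delta>0$, and recall that $|\dot r|_2\le C|g|_2$ and $|g|_2\le1$. By (8), the terms with $j>J$ total at most $\delta\rho|g|_2/2$ in magnitude, once $J$ is large. For $j\le J$, apply Lemma 4 with accuracy $\delta'$. With (10) and (12), it gives
$$|\langle r,N^j\dot r\rangle_*|\le\delta'|r|_2|\dot r|_2(1+K|g|_2)^2 .$$
Choosing $\delta'$ small in terms of $\delta$ and $J$, we conclude that almost everywhere
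$$\rho\dot\rho\le-\tau V+\delta\rho|g|_2+C_\delta\,\rho|g|_2^2 .$$

Next use
$$\delta\rho|g|_2\le\frac{\tau V}2+\frac{\delta^2\rho^2|g|_2^2}{2\tau V},$$
and divide by $\rho^2$. By (11), (13) and $\rho\ge c\sqrt\varepsilon$,
$$\frac d{dt}\log\rho\le-\frac{c_1}{t+L}-C_1\delta^2\frac{\dot V}V-C'_\delta\dot V,$$
where $c_1,C_1>0$ do not depend on $\delta$. Integrate, using $V(t)\ge c\varepsilon/(t+L)$ from (13):
$$\log\rho(t)\le C''_\delta-(c_1-C_1\delta^2)\log(t+L).$$
For small $\delta$, the right side tends to $-\infty$. This contradicts $|r(t)|_2^2\ge\varepsilon$. ∎

### A.4 Martingale bounds for protocols

We now prove Theorem 3. For a random matrix or vector, write $\|Y\|_{(p)}=(\mathbb E\|Y\|^p)^{1/p}$, with the operator or Euclidean norm inside. We need two known inequalities for $d\times d$ matrices and $p\ge\max(2,c\log d)$. In this range, the Schatten $p$-norm and the operator norm agree up to a constant. Vectors are treated as matrices with one nonzero column.

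**Martingale transforms.** Let $(Y_k)_{k\le\ell}$ be a matrix martingale with $Y_0=0$, and let $h_k\in[-1,1]$ be predictable. Then
$$\Big\|\sum_kh_k(Y_k-Y_{k-1})\Big\|_{(p)}\le Cp\,\|Y_\ell\|_{(p)}. \tag{14}$$
This is the $O(p)$ bound on the UMD constant of the Schatten class (Randrianantoanina, 2002). For its form with predictable multipliers, see Hytönen et al. (2016, Section 4.2).

**Noncommutative Khintchine inequality** (Lust-Piquard, 1986; Buchholz, 2001). For fixed matrices $Y_i$ and independent uniform signs $\omega_i$,
$$\Big\|\sum_i\omega_iY_i\Big\|_{(p)}\le C\sqrt p\,\max\Big\{\Big\|\sum_iY_iY_i^{\mathsf T}\Big\|,\Big\|\sum_iY_i^{\mathsf T}Y_i\Big\|\Big\}^{1/2}. \tag{15}$$

Pad the protocol with constant bits so that each row speaks exactly $\lfloor B\rfloor$ times. Let $\mathcal F_k$ be generated by the first $k$ bits, and $\mathcal F$ by all of them. The $k$th speaker $\iota_k$ is predictable.

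The inputs that produce a given string of bits form a product set $U_1\times\dots\times U_n$, and a new bit changes only the speaker's factor. Hence the rows are independent given $\mathcal F_k$, and the conditional law of $z_i$ changes only when $\iota_k=i$.

Let $\pi_i$ be the prior probability of the factor $U_i$ at the end of the protocol. Put $p=2\lceil\log n\rceil$ and
$$m_i=\mathbb E[z_i\mid\mathcal F],\quad\Sigma_i=\mathbb E[z_iz_i^{\mathsf T}\mid\mathcal F],\quad\Lambda=1+\max_i\log\frac1{\pi_i},\quad\Gamma=\Big\|\sum_i\Sigma_i\Big\| .$$

**Lemma 5.** *We have $\|m_i\|^2\le\|\Sigma_i\|\le C\Lambda$ and $\|\sum_im_im_i^{\mathsf T}\|\le\Gamma$. Moreover, $\|\Lambda\|_{(2p)}\le CB$ and $\|\Gamma\|_{(2p)}\le Cn$.*

*Proof.* For a unit vector $w$, subgaussianity gives $\mathbb E\exp(c(w^{\mathsf T}z_i)^2)\le2$. Conditioning on $z_i\in U_i$ and applying Jensen's inequality gives $\exp(c\,w^{\mathsf T}\Sigma_iw)\le2/\pi_i$. Together with $m_im_i^{\mathsf T}\preceq\Sigma_i$, this proves the first two claims.

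Fix all rows other than $i$. At most $2^B$ final strings remain possible, and each occurs with probability equal to its value of $\pi_i$. Therefore $\mathbb P(\pi_i\le2^{-B}e^{-t})\le e^{-t}$. A union bound over $i$ yields $\|\Lambda\|_{(2p)}\le C(B+\log n+p)\le CB$.

Finally, $\Gamma\le\mathbb E[\|Z\|^2\mid\mathcal F]$. Jensen's inequality and the tail bound for $\|Z\|$ give the last claim. ∎

**Lemma 6.** *For fixed $b$ and symmetric $A$ with $\|A\|\le1$,*
$$\Big\|\sum_ib_im_i\Big\|_{(2p)}\le Cp^{3/2}\sqrt B\,\|b\|, \tag{16}$$
$$\big\|\mathbb E[Z^{\mathsf T}AZ\mid\mathcal F]-\operatorname{tr}(A)I\big\|_{(p)}\le Cp^3\sqrt{nB}. \tag{17}$$

*Proof.* We identify each centered $\mathcal F$-measurable quantity with its martingale of conditional expectations.

*Linear terms.* Fix signs $\omega_i$. Only the speaker's term changes at each step. Thus $\sum_ib_im_i$ is the transform of $\sum_i\omega_ib_im_i$ by $h_k=\omega_{\iota_k}$. Apply (14) with exponent $2p$, raise to that power, and average over the signs. Then apply (15) conditionally on $\mathcal F$. Both norms on the right of (15) are at most $C\Lambda\|b\|^2$, and (16) follows from Lemma 5.

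By conditional independence, the matrix in (17) equals
$$\sum_iA_{ii}(\Sigma_i-I)+\sum_{i\ne j}A_{ij}m_im_j^{\mathsf T}.$$

*Diagonal terms.* The same transform inserts random signs into the first sum. We have
$$\sum_i(\Sigma_i-I)^2\preceq\sum_i(\Sigma_i^2+I)\preceq(C\Lambda\Gamma+n)I.$$
So (14), (15) and Lemma 5 bound the first sum by $Cp^{3/2}\sqrt{nB}$ in $\|\cdot\|_{(p)}$.

*Off-diagonal terms.* The second sum is four times the average, over all $\mathcal I\subset\{1,\dots,n\}$, of
$$Y=\sum_{i\in\mathcal I}m_iu_i^{\mathsf T},\qquad u_i=\sum_{j\notin\mathcal I}A_{ij}m_j .$$
Fix $\mathcal I$. By conditional independence, $\mathbb E[Y\mid\mathcal F_k]$ is the same expression with each $m_i$ replaced by $\mathbb E[z_i\mid\mathcal F_k]$. Write $Y=Y'+Y''$, where $Y'$ collects the increments with $\iota_k\in\mathcal I$.

At such a step, none of the $u_i$ changes. Therefore $Y'$ is the transform of
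$$Y^\omega=\sum_{i\in\mathcal I}\omega_im_iu_i^{\mathsf T}$$
by the multipliers $h_k=\omega_{\iota_k}\mathbf 1\{\iota_k\in\mathcal I\}$. The two norms in (15) for $Y^\omega$ satisfy
$$\Big\|\sum_{i\in\mathcal I}\|u_i\|^2m_im_i^{\mathsf T}\Big\|\le\Gamma\max_i\|u_i\|^2,\qquad\Big\|\sum_{i\in\mathcal I}\|m_i\|^2u_iu_i^{\mathsf T}\Big\|\le C\Lambda\Gamma .$$
The second bound uses $\sum_iu_iu_i^{\mathsf T}\preceq\sum_jm_jm_j^{\mathsf T}$, which holds because every submatrix of $A$ has norm at most one.

The rows of $A$ also have norm at most one. Since $n^{1/(2p)}\le C$, (16) gives
$$\big\|\max_i\|u_i\|\big\|_{(2p)}\le Cp^{3/2}\sqrt B.$$
Combining (14), (15) and Hölder's inequality,
$$\|Y'\|_{(p)}\le Cp\cdot\sqrt p\cdot p^{3/2}\sqrt{nB}.$$
Transposing and exchanging $\mathcal I$ with its complement gives the same bound for $Y''$. This proves (17). ∎

*Proof of Theorem 3.* By homogeneity, assume $\|\theta\|=\|A\|=\|b\|=1$. Extend the protocol as follows. Each row announces which interval of a grid of mesh $1/n$ contains $z_i^{\mathsf T}\theta$, or announces an overflow if $|z_i^{\mathsf T}\theta|>n$. This adds $O(\log n)=O(B)$ bits per row.

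Apply Lemma 6 to the extended protocol. Since $\theta$ is $\mathcal F$-measurable, Markov's inequality gives, with probability at least $1-2n^{-10}$,
$$\big|\mathbb E[(Z\theta)^{\mathsf T}AZ\theta\mid\mathcal F]-\operatorname{tr}A\big|\le Cp^3\sqrt{nB},\qquad\big|\mathbb E[b^{\mathsf T}Z\theta\mid\mathcal F]\big|\le Cp^{3/2}\sqrt B .$$

Outside an event of exponentially small probability, $\|Z\|\le C\sqrt n$ and no overflow is announced. In that case, every $Z'$ that produces the same string satisfies $\|Z'\theta-Z\theta\|\le n^{-1/2}$. The two conditional expectations then differ from the actual values by $O(1)$, which proves the theorem. ∎

## B Algorithms attaining the bounds

**Measuring residuals.** One call per example at $\theta=0$ returns $\tilde s_i=\chi_is_i$, for unknown signs $\chi_i$. Put $w_i=\tau d/\|x_i\|_1$, and note that $\max_i|w_i-1|=o(1)$ w.h.p.

For a scalar $h$, a call on example $i$ at the point $\theta-h\tilde s_i/(\tau d)$ returns
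$$\sigma\big(w_i\chi_ir_i(\theta)-h\big)\,\tilde s_i .$$
Bisection over $h\in[-d,d]$ therefore finds $w_i\chi_ir_i(\theta)$ to accuracy $d^{-4}$ in $O(\log d)$ calls. This range suffices w.h.p. for all $\theta$ of bounded norm.

*Proof of Theorem 4, part 1.* Here $\theta_*=0$ and $y=\xi$. In Appendix A.1 take $a=1-\tau^2/\gamma$, so that $c_a=0$ and $\lambda=\kappa^2a$. Starting from $\theta^{(0)}=0$, iterate
$$\theta^{(j+1)}=R\big(\tau S\theta^{(j)}-r(\theta^{(j)})\big)$$
a fixed number of times, using the measured residuals. The update is unchanged when a row of $S$ and the corresponding residual both change sign. The unknown $\chi_i$ thus have no effect, and this is an $O(\log d)$-epoch sign algorithm.

The definitions give $\lambda nR^{\mathsf T}R=A-A^2$, so $\|R\|=O(n^{-1/2})$. By induction, w.h.p. the iterates are bounded and
$$\theta^{(j+1)}=R(\xi-\kappa Z\theta^{(j)})+o(1).$$

For any difference $\Delta$ of two iterates, Theorem 3 gives
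$$\|\kappa RZ\Delta\|^2=\Big(\frac{\operatorname{tr}(A-A^2)}{an}+o(1)\Big)\|\Delta\|^2\le(1-a+o(1))\|\Delta\|^2 .$$
The inequality uses $n^{-1}\operatorname{tr}A^2\ge(n^{-1}\operatorname{tr}A)^2$. Successive differences therefore contract, and
$$\big\|\theta^{(J)}-R(\xi-\kappa Z\theta^{(J)})\big\|^2\le C(1-a)^J+o(1),$$
with $C$ independent of $J$.

Since $c_a=0$ and $Q(w)\le C\|w\|^2$, Lemma 1 yields $\mathcal L(\theta^{(J)})\le av^2+C(1-a)^J+o(1)$. Choose $J$ large enough in terms of $\varepsilon$. ∎

*Proof of Theorem 4, part 2.* Measure the residuals at $0,e_1,\dots,e_d$, using $O(d\log d)$ calls per example. This recovers every entry of $w_i\chi_i(x_i,y_i)$ to accuracy $O(d^{-4})$. Output a minimizer of the resulting squared loss over $\|\theta\|\le d^2$.

On this ball, the computed loss equals $(1+o(1))\mathcal L(\theta)+o(1)$ uniformly. The smallest nonzero singular value of $X$ is at least $1/d$ w.h.p., so the ball contains the minimum-norm least-squares solution. That solution has loss $v^2(1-1/\gamma)_++o(1)$. ∎
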